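# A least squares proof of second order necessary conditions for infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oettli and Sach proved a second order multiplier rule for minimizing a supremum of functions over a subset of a topological vector space. Their index set is compact, and their data are upper semicontinuous in the index and admit uniform first and second order upper approximations. For each critical direction and each subspace of finite dimension $n$, the rule gives multipliers carried by at most $n+1$ active indices. We prove it by one estimate, one least squares problem and compactness, without Helly's theorem, separation theorems or relative interiors. The original assumption that the first order approximations are lower semicontinuous is not needed.

**AMS 2020 Subject Classification:** Primary 49K27, Secondary 90C34, 90C48.

**Key words:** infsup-problem, second order necessary conditions, multiplier rule, least squares.

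## 1. Introduction

Let $f_t$ $(t\in T)$ be real functions on a subset $C$ of a real topological vector space $X$. We study local solutions of the problem

$$\text{minimize } \{f(x):=\sup_{t\in T}f_t(x)\ :\ x\in C\}. \tag{P}$$

For $\dim X<\infty$, second order conditions for (P) belong to semi-infinite programming; see [2] and the survey [16]. Oettli and Sach [12] allowed arbitrary $X$, with $T$ compact and with approximations in place of derivatives. Their main result [12, Theorem 2.1] provides, on each finite-dimensional subspace $S$, multipliers carried by at most $1+\dim S$ active indices.

Their proof has four stages:

- A primal inequality is obtained by splitting $T$ into two parts and estimating on each.
- The inequality is extended to a closed cone by a result on relative interiors.
- Helly's theorem and compactness reduce the number of indices, following Levin [7] (see also [4] and [14, §21]).
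- The Fan–Glicksberg–Hoffman theorem [6], proved by separation, supplies the multipliers.

Our purpose is to prove the same theorem with less. We keep the inactive indices and give them a penalty $kf_t(x_0)$. One estimate then holds on all of $T$, and the inactive indices lose their weight as $k\to\infty$. We test only finitely many points of the cone at a time, so no closure is taken. Finally, one least squares problem gives both the multipliers and the bound on their number: its vertical residuals furnish the multipliers, while its horizontal residuals sum to zero in $S$. The only result on convex sets that enters is Carathéodory's lemma, whose short proof is included.

Several ingredients have precedents. Lemma 2.3 is a variant of a theorem of Bohnenblust, Karlin and Shapley [3], and we do not claim its statement as new. Helly's theorem is proved by optimization arguments in [8, 13]. A sum of squared distances to convex sets is the device of Roudneff's proof of Tverberg's theorem [1, 15], and a similar function gives the finite-dimensional extremal principle [10, Chapter 2]. Minimax theorems are proved by least squares in [5, 11], and multipliers are obtained as limits under a growing penalty in [9]. Compactness of $T^{n+1}$ is already exploited in the Appendix of [12]. What we contribute is the short proof of the multiplier rule that results from combining the penalty on the indices with least squares on epigraphs.

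Section 2 contains this proof. Section 3 deduces the other two necessary conditions of [12] under their respective additional hypotheses. Section 4 treats finite-dimensional $X$, and the Appendix proves Carathéodory's lemma. The sufficient conditions of [12] are independent of these results and are not considered here.

Throughout, a cone contains $0$ and is stable under multiplication by nonnegative numbers. A function is sublinear if it is convex and positively homogeneous of degree 1. We write
$$\Delta_n=\Big\{\lambda\in\mathbb R^{n+1}:\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
By *weights* on a finite set we mean nonnegative numbers with sum 1.

## 2. Second order necessary conditions

From now on $T$ is a nonempty compact space and $f_t(x)$ is upper semicontinuous (u.s.c.) in $t$. The point $x_0\in C$ is a local solution of (P), normalized by $f(x_0)=0$. Thus $f_t(x_0)\le0$ for all $t$, and the set of active indices is
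$$T_0=\{t\in T: f_t(x_0)=0\}.$$

We are given a convex cone $H\subset X$, a cone $D\subset H$, and functions $f^1_t:H\to\mathbb R$ and $f_t^2:D\to\mathbb R$ with the following properties.

(1) $f^1_t(x)$ is sublinear in $x$ and u.s.c. in $t$.

(2) $f_t^2(sd)=s^2f_t^2(d)$ for $s\ge0$, and $f_t^2(d)$ is u.s.c. in $t$.

(3) For each $d\in D$ and $x\in H$ there are points $x_\varepsilon=x_0+\varepsilon d+\varepsilon^2x+o(\varepsilon^2)$ in $C$, defined for small $\varepsilon>0$, such that
$$f_t(x_\varepsilon)\le f_t(x_0)+f^1_t(\varepsilon d+\varepsilon^2x)+f_t^2(\varepsilon d)+o_t(\varepsilon^2),\quad\forall t\in T,\tag{2.1}$$
where $\varepsilon^{-2}o_t(\varepsilon^2)\to0$ uniformly in $t$.

These are the hypotheses of [12, Theorem 2.1], except that there $f^1_t$ must also be defined and lower semicontinuous (l.s.c.) on the closure $\overline H$.

**Definition 2.1.** A vector $d\in D$ is a *critical direction* if, for some $\delta>0$,
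$$f_t(x_0)+\delta f^1_t(d)\le0,\quad\forall t\in T.\tag{2.2}$$

Given a critical direction $d$, put
$$g^k_t(x)=kf_t(x_0)+f^1_t(x)+f^2_t(d)+\frac1k\qquad(k=1,2,\dots).$$
This expression is convex in $x\in H$, u.s.c. in $t$ and nonincreasing in $k$.

**Lemma 2.1.** *For every $k$ and every $x\in H$ there is $t\in T$ with $g_t^k(x)>0$.*

*Proof.* Let $\varepsilon$ be so small that $x_\varepsilon$ is defined and $1-\varepsilon/\delta\ge k\varepsilon^2$. From (1)–(3), (2.2) and $f_t(x_0)\le 0$ we get, for all $t\in T$,
$$\begin{aligned}
f_t(x_\varepsilon)&\le(1-\varepsilon/\delta)f_t(x_0)+\varepsilon^2\big(f_t^1(x)+f_t^2(d)\big)+o_t(\varepsilon^2)\\
&\le\varepsilon^2\big(g^k_t(x)-1/k\big)+o_t(\varepsilon^2).
\end{aligned}$$
If $g^k_t(x)\le0$ for all $t$, then $f(x_\varepsilon)<0$ for small $\varepsilon$. This is impossible, since $x_\varepsilon\in C$ and $x_\varepsilon\to x_0$. ∎

The next statement is Carathéodory's lemma, proved in the Appendix.

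**Lemma 2.2.** *If $0$ is a convex combination of vectors in $\mathbb R^n$, then it is a convex combination of $n+1$ of them, repetitions being allowed.*

We now construct the multipliers.

**Lemma 2.3.** *Let $Q$ be the convex hull of a nonempty finite set $F\subset\mathbb R^n$. Let $(g_t)$ be any family of real convex functions on $Q$ such that at each point of $Q$ some $g_t$ is positive. Then there are indices $t_1,\dots,t_{n+1}$ and $\lambda\in\Delta_n$ with*
$$\sum_i\lambda_ig_{t_i}(x)>0,\quad\forall x\in F.$$

*Proof.* The set
$$E_t=\operatorname{conv}\{(x,g_t(x)):x\in F\}+\big(\{0\}\times[0,\infty)\big)$$
is closed, convex and contained in the epigraph of $g_t$. By hypothesis, the compact sets $\{z\in Q:(z,0)\in E_t\}$ therefore have no common point. Choose a finite nonempty set $I$ of indices for which they already have none, and consider the problem
$$\text{minimize }\sum_{t\in I}\big(|y_t-z|^2+r_t^2\big)\quad\text{over } z\in\mathbb R^n,\ (y_t,r_t)\in E_t\ \ (t\in I).$$
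Its sublevel sets are compact because $y_t\in Q$, so we may fix a minimizer.

Each $r_t$ is nonnegative, since a negative one could be replaced by $0$. Differentiating in $z$ gives
$$\sum_{t\in I}(y_t-z)=0.\tag{2.3}$$
For $x\in F$, moving $(y_t,r_t)$ towards the point $(x,g_t(x))$ of $E_t$ cannot decrease the objective. Hence $\langle y_t-z,x-y_t\rangle+r_t(g_t(x)-r_t)\ge0$, that is,
$$\langle y_t-z,x-z\rangle+r_tg_t(x)\ \ge\ |y_t-z|^2+r_t^2=:\rho_t.\tag{2.4}$$

Some $\rho_t$ is positive, for otherwise $(z,0)\in E_t$ for all $t\in I$. The indices with $\rho_t=0$ contribute nothing to (2.3), so $0$ is the average of the vectors $y_t-z$ with $\rho_t>0$. Lemma 2.2 gives indices $t_1,\dots,t_{n+1}$ with $\rho_{t_i}>0$, and $c\in\Delta_n$, such that $\sum_ic_i(y_{t_i}-z)=0$. When the inequalities (2.4) are added with these coefficients, the inner products cancel:
$$\sum_ic_ir_{t_i}\,g_{t_i}(x)\ \ge\ \sum_ic_i\rho_{t_i}>0,\quad\forall x\in F.$$
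In particular, the nonnegative numbers $c_ir_{t_i}$ are not all zero. Dividing them by their sum gives $\lambda$. ∎

For weights $\lambda_t$ on a finite set $\tau\subset T$ we write $L^j=\sum_{t\in\tau}\lambda_tf^j_t$ $(j=1,2)$.

**Theorem 2.1.** *Let $x_0$ be a local solution of (P), under the assumptions of this section. For every critical direction $d$ and every subspace $S\subset X$ of finite dimension $n$, there are a set $\tau\subset T_0$ with $|\tau|\le n+1$ and weights $\lambda_t$ $(t\in\tau)$ such that*
$$L^1(x)\ge0,\quad\forall x\in H\cap S,\tag{2.5}$$
$$L^2(d)\ge0.\tag{2.6}$$

*Proof.* For $k\ge1$ and $x\in H\cap S$ let
$$M(k,x)=\Big\{(\lambda,t_1,\dots,t_{n+1})\in\Delta_n\times T^{n+1}:\ \sum_i\lambda_ig^k_{t_i}(x)\ge0\Big\}.$$
These sets are closed, because the product of a nonnegative continuous function and a real u.s.c. function is u.s.c. Any finitely many of them meet. Indeed, they decrease with $k$, so it suffices to treat the largest $k$ involved. By Lemma 2.1 we can then apply Lemma 2.3 in $S\cong\mathbb R^n$ to the functions $g_t^k$, with $F$ the set of points $x$ involved.

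Since $\Delta_n\times T^{n+1}$ is compact, all the sets $M(k,x)$ have a common point. For this point,
$$k\sum_i\lambda_if_{t_i}(x_0)+\sum_i\lambda_i\big(f^1_{t_i}(x)+f^2_{t_i}(d)\big)+\frac1k\ge0,\quad\forall k,\ \forall x\in H\cap S.$$
As $f_{t_i}(x_0)\le0$, taking $x=0$ and $k$ large shows that $t_i\in T_0$ whenever $\lambda_i>0$. Let $\tau$ consist of these $t_i$, the weights of repeated indices being added. The first sum vanishes, and $k\to\infty$ leaves
$$L^1(x)+L^2(d)\ge0,\quad\forall x\in H\cap S.$$
The choice $x=0$ gives (2.6). Replacing $x$ by $sx$, dividing by $s$ and letting $s\to\infty$ gives (2.5). ∎

## 3. Further necessary conditions

We keep the assumptions of Section 2 and deduce Theorems 2.2 and 2.3 of [12]. Both deductions use standard facts on weak compactness, which played no part above. Let $C^*(T_0)$ be the dual of the Banach space of continuous real functions on the compact set $T_0$.

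**Theorem 3.1.** *Suppose also that $f_t^1$ and $f_t^2$ are continuous in $t$ at each fixed argument. For every critical direction $d$ there is a positive functional $\mu\in C^*(T_0)$ with $\langle\mu,1\rangle=1$ such that*
$$\langle\mu,f^1_\cdot(x)\rangle\ge0,\quad\forall x\in H,\qquad\langle\mu,f^2_\cdot(d)\rangle\ge0.$$

*Proof.* The positive functionals with $\langle\mu,1\rangle=1$ form a weak\* compact set, by the Banach–Alaoglu theorem. Each required inequality defines a weak\* closed subset of it. Any finitely many of the inequalities hold for the functional $\varphi\mapsto\sum_{t\in\tau}\lambda_t\varphi(t)$ given by Theorem 2.1, with $S$ the span of the points $x$ involved. Hence some $\mu$ satisfies all of them. ∎

Put $q(x,d)=\sup_{t\in T_0}\big(f^1_t(x)+f^2_t(d)\big)$. In a normed space, let $B_r=\{x:|x|\le r\}$.

**Theorem 3.2.** *Suppose also that $X$ is a reflexive Banach space and that each $f^1_t$ is defined, sublinear and l.s.c. on $\overline H$. Let $d$ be a critical direction for which $q(\cdot,d)\ge0$ on $H$ implies $q(\cdot,d)\ge0$ on $\overline H$. Then for all $\varepsilon,r>0$ there are weights on a finite set $\tau\subset T_0$ such that*
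$$L^1(x)\ge-\varepsilon,\quad\forall x\in B_r\cap\overline H,\qquad L^2(d)\ge-\varepsilon.$$

*Proof.* Theorem 2.1 with $S=\mathbb Rx$ gives $q(x,d)\ge0$ for $x\in H$, hence for $x\in\overline H$. Choose $\alpha\ge0$ with $f_t^2(d)\le\alpha$ for all $t$, and set
$$R=r(\alpha+\varepsilon)/\varepsilon,\qquad K=B_R\cap\overline H,\qquad g_t=f^1_t+f^2_t(d)+\varepsilon.$$
The sets $\{x\in K:g_t(x)\le0\}$, $t\in T_0$, are bounded, closed and convex, hence weakly compact. They have no common point, so the same is true when $t$ ranges over some finite set $\tau\subset T_0$.

For each nonempty finite $F\subset K$, Lemma 2.3 gives weights on $\tau$ with $\sum\lambda_tg_t\ge0$ on $F$. The set of weights on $\tau$ is compact, so one choice works on all of $K$:
$$L^1(x)+L^2(d)\ge-\varepsilon,\quad\forall x\in K.$$
Taking $x=0$ gives $L^2(d)\ge-\varepsilon$. Also $L^1\ge-(\alpha+\varepsilon)$ on $K$, and scaling by $r/R$ gives $L^1\ge-\varepsilon$ on $B_r\cap\overline H$. ∎

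## 4. Finite-dimensional case

The choice $S=X$ recovers [12, Theorem 4.1].

**Theorem 4.1.** *In addition to the assumptions of Section 2, let $X=\mathbb R^n$ and let each $f_t^1$ be defined and sublinear on $\overline H$. For every critical direction $d$ there are weights on a set $\tau\subset T_0$ with $|\tau|\le n+1$ such that $L^1\ge0$ on $\overline H$ and $L^2(d)\ge0$.*

*Proof.* Theorem 2.1 gives the assertion with $H$ in place of $\overline H$. Let $x\in\overline H$ and let $y$ be a relative interior point of $H$. The open segment between $x$ and $y$ lies in $H$ [14, Theorem 6.1], so $x+sy\in H$ for all $s>0$. Therefore $0\le L^1(x+sy)\le L^1(x)+sL^1(y)$, and we let $s\to0$. ∎

## Appendix

*Proof of Lemma 2.2.* Write $0=\sum_{j=1}^mc_jv_j$ as a convex combination of the given vectors with $m$ minimal. If $m>n+1$, the vectors $(v_j,1)\in\mathbb R^{n+1}$ are linearly dependent. So there is $b\ne0$ with $\sum b_jv_j=0$ and $\sum b_j=0$. For $s=\min\{c_j/b_j:b_j>0\}$, the numbers $c_j-sb_j$ are again weights representing $0$, and one of them vanishes. This contradicts minimality. Thus $m\le n+1$, and terms of weight zero may be added if necessary. ∎
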